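# Exact limits of asymptotic accuracy for monotone variational inequalities over level sets in ℓ² without a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone Lipschitz variational inequalities in an infinite-dimensional separable Hilbert space. As in half-space projection methods, the feasible set $\{h\le 0\}$ is accessible only through values and subgradients of the convex function $h$. The subgradients are bounded on bounded sets, and no constraint qualification is assumed. Suppose that a solution of norm less than $R$ is known to exist. We prove that the largest probability with which a randomized method can guarantee asymptotic distance at most $\varepsilon$ from the solution set is exactly $1/\lceil R^2/(4\varepsilon^2)\rceil$. In particular, the optimal deterministic asymptotic error is $R/2$. The lower bound holds for every fixed bounded linear operator that is strictly but not strongly monotone, with affine feasible sets and unique solutions. For deterministic methods and methods with discrete randomness, it holds with quadratic $h$. On these problems weak convergence can be guaranteed, yet every method has a problem on which strong convergence has probability zero. Consequently, a strong convergence theorem stated for an inertial Tseng method with half-space projections fails under its hypotheses, and no method using the same information can restore it.

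**Keywords:** variational inequality, half-space projection, strong convergence, oracle lower bound, randomized method

**MSC 2020:** 65K15, 47J25, 65J20, 90C60

## 1 Introduction

Throughout, $H$ is an infinite-dimensional separable real Hilbert space. Given a closed convex set $C\subseteq H$ and a monotone Lipschitz operator $A:H\to H$, the variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge 0\qquad\forall\,y\in C. \tag{1}$$

We write $VI(C,A)$ for the set of solutions.

Korpelevich's extragradient method [1] treats (1) with two projections onto $C$ per iteration. Tseng [2] reduced this to one:

$$\begin{cases}y_n=P_C(x_n-\lambda Ax_n),\\ x_{n+1}=y_n+\lambda(Ax_n-Ay_n).\end{cases} \tag{2}$$

Two further improvements are commonly sought. The first is strong convergence, since the basic theory gives only weak convergence. Güler [3] and Hundal [4] showed that the proximal point method and alternating projections can fail to converge in norm. Such failures are usually removed by changing the iteration, for example with Moudafi's viscosity term [5] or the weak-to-strong principle of Bauschke and Combettes [6].

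The second is to avoid $P_C$. If $C=\{h\le0\}$ with $h$ convex, a subgradient of $h$ provides a half-space containing $C$. Fukushima [7], and later Gibali, Reich and Zalas [8], used such outer approximations for strongly monotone operators. Bello Cruz and Díaz Millán [9] obtained weak convergence for monotone operators.

Alakoya, Jolaoso and Mewomo [10] proposed the following combination of the two improvements.

**Algorithm 1.1** ([10, Algorithm 3.8]).

**Step 0.** Choose $x_0,x_1\in H$, an initial step size, $\mu\in(0,1)$ and a strict contraction $f$.

**Step 1.** With $w_n=x_n+\alpha_n(x_n-x_{n-1})$ and $\xi_n\in\partial h(w_n)$, let
$$C_n=\{x:h(w_n)+\langle\xi_n,x-w_n\rangle\le0\},\qquad y_n=P_{C_n}(w_n-\lambda_nAw_n).$$
Terminate if $y_n=w_n$.

**Step 2.** Let
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\big(y_n+\lambda_n(Aw_n-Ay_n)\big),\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\},$$
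where a quotient with zero denominator is read as $+\infty$.

Here $\beta_n\to0$, $\sum\beta_n=\infty$ and $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$. With $P_C$ in place of $P_{C_n}$, strong convergence is proved in [10, Theorem 3.7]. The same conclusion is stated for Algorithm 1.1 in [10, Theorem 3.13], with no constraint qualification.

We ask how much of that conclusion can be achieved by any method that sees only values of $A$ and values and subgradients of $h$. We keep the hypotheses of [10], including boundedness of subgradients on bounded sets. We also tell the method a number $R>\operatorname{dist}(0,VI(C,A))$. Our main result is

$$\max_{\text{methods}}\ \min_{\text{problems}}\ \mathbb P\Big(\limsup_{n\to\infty}\operatorname{dist}(x_n,VI(C,A))\le\varepsilon\Big)=\frac1{\lceil R^2/(4\varepsilon^2)\rceil}. \tag{3}$$

No restriction is placed on memory, running time or the form of the iteration. For the lower bound, $A$ may be any fixed bounded linear operator that is strictly but not strongly monotone, so the solution is unique. If the method is deterministic or uses discrete randomness, we may also take $h(x)=\|Tx-b\|^2$. For these operators one deterministic method always converges weakly, whereas every method has a problem on which it almost surely fails to converge strongly. Without a known $R$, even weak convergence cannot be guaranteed.

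The closest lower bounds known to us are of a different kind. Zhang, Chen, Xu and Zhang [11] show that zero-respecting methods cannot approximate the optimal value of convex simple bilevel problems within a prescribed number of steps. Their instance depends on that number, so the result does not exclude convergence on each instance. Bastounis, Hansen and Vlačić [12] give barriers to computing minimizers to a prescribed accuracy from inexact input. Yao, Jolaoso, Shehu and Yao [13] rule out last-iterate convergence for a class of single-step primal methods. Formula (3) concerns the entire infinite run of an arbitrary method with exact data.

The proofs draw on several older ideas. Our algorithm combines Bruck's averaging [14], a penalty term as in [15], and Ivanov's restriction to a ball [16]. The lower bound uses a resisting oracle [17], a version of the locking argument of Blum and Blum [18], and successive weakly small displacements, as in the Szlenk index [19]. Obstructions of Baire category type to regularization go back to Vinokurov [20]. Probability thresholds at reciprocals of integers occur in Pitt's work on inductive inference [21].

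## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(y,\delta)$ for an open ball, and $K_r=\{x:\|x\|\le r\}$. A *flat* is a closed affine subspace. All affine functions are continuous. For $\ell(x)=\langle v,x\rangle+b$ we put $\nabla\ell=v$ and $\|\ell\|=\|v\|+|b|$.

**Definition 2.1.** A *problem* is a triple $(A,h,\xi)$, where $\xi$ is a Borel selection of $\partial h$. The *answer* at $q\in H$ is $(Aq,h(q),\xi(q))$.

A *method* has a random seed $\omega$ in an arbitrary probability space. At step $n$ it chooses a query $q_n\in H$, receives the answer at $q_n$, and outputs $x_n\in H$. The query and the output are jointly measurable functions of $\omega$ and the answers received so far. These functions are defined for all possible answers.

The method is *deterministic* if it ignores $\omega$. It is *discrete* if, for each $n$, the rule for $q_n$ depends on $\omega$ only through a random variable with countably many values.

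Deterministic methods and methods using finitely many random bits per step are discrete. A scheme with several queries per iteration fits the definition by repeating its latest output.

By Fatou's lemma, every Borel set $G\subseteq H$ satisfies

$$\mathbb P(x_n\in G\text{ for all large }n)\le\liminf_{n\to\infty}\mathbb P(x_n\in G). \tag{4}$$

**Lemma 2.2** (Minty; see [22]). *Let $D\subseteq H$ be nonempty, closed and convex, and let $A$ be continuous and monotone. Then*
$$VI(D,A)=\{w\in D:\langle Az,z-w\rangle\ge0\ \ \forall z\in D\}.$$
*In particular, $VI(D,A)$ is closed and convex.*

**Lemma 2.3.** *Let $A$ be bounded and linear, with $\langle Ax,x\rangle>0$ for $x\ne0$.*

1. *For every affinely independent tuple $c=(c_0,\dots,c_d)$, there is a unique $\sigma(c)\in\operatorname{aff}(c)$ with $\langle A\sigma(c),y-\sigma(c)\rangle=0$ for all $y\in\operatorname{aff}(c)$. The map $\sigma$ is continuous on the open set of such tuples.*
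2. *If $\inf_{\|u\|=1}\langle Au,u\rangle=0$, then the infimum over the unit vectors of any closed subspace $N$ of finite codimension is also zero.*

*Proof.* (1) The coordinates of $\sigma(c)-c_0$ solve a linear system with matrix $(\langle A(c_j-c_0),c_i-c_0\rangle)_{i,j=1}^d$. This matrix has positive definite symmetric part, and the system depends continuously on $c$.

(2) The operator $A_s=(A+A^*)/2$ is positive and injective. Choose unit vectors $u_j$ with $\langle A_su_j,u_j\rangle\to0$. Then $A_su_j\to0$, so every weak cluster point of $\{u_j\}$ is zero. Since $I-P_N$ has finite rank, $u_j-P_Nu_j\to0$. Normalizing $P_Nu_j$ gives the claim. □

## 3 Main results

We use the following assumptions.

- **(A1)** The set $S=VI(C,A)$ is nonempty.
- **(A2)** The operator $A$ is monotone and Lipschitz continuous on $H$.
- **(A3)** $C=\{h\le0\}$, where $h:H\to\mathbb R$ is convex and continuous, and $\partial h$ is bounded on bounded sets.
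- **(A4)** The number $\rho=\operatorname{dist}(0,S)$ satisfies $\rho<R$, where $R$ is given.

Conditions (A1)–(A3) are the standing hypotheses for Algorithm 1.1 in [10].

Put $g=\max\{h,0\}$. Let $\zeta(x)=\xi(x)$ if $h(x)>0$ and $\zeta(x)=0$ otherwise, so that $\zeta(x)\in\partial g(x)$. Our algorithm guesses an interval containing $\rho$, runs in the two corresponding balls, and takes a midpoint.

**Algorithm 3.1.**

**Step 0.** Fix an integer $M\ge1$ and draw $J$ uniformly from $\{1,\dots,M\}$. Put
$$r_-=R\sqrt{(J-1)/M},\qquad r_+=R\sqrt{J/M},\qquad u_1^{r_-}=u_1^{r_+}=0,\qquad n=1.$$

**Step 1.** For $r\in\{r_-,r_+\}$, compute
$$u_{n+1}^r=P_{K_r}\big(u_n^r-n^{-1/2}\zeta(u_n^r)-n^{-3/4}Au_n^r\big),\qquad \bar u_n^r=\frac1n\sum_{i=1}^nu_i^r. \tag{5}$$

**Step 2.** Output $x_n=\frac12(\bar u_n^{r_-}+\bar u_n^{r_+})$. Increase $n$ by one and go to Step 1.

We first study (5), started at $0$, for an arbitrary $r\ge0$. Define
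$$D_r=\operatorname*{argmin}_{K_r}g,\qquad S_r=VI(D_r,A).$$
The set $D_r$ is closed and convex. It is nonempty because $K_r$ is weakly compact and $g$ is weakly lower semicontinuous.

**Lemma 3.2.** *Under (A1)–(A3), every weak cluster point of $\{\bar u_n^r\}$ belongs to $S_r$.*

*Proof.* We omit the superscript $r$. Let $\Gamma$ bound $\|\zeta(x)\|+\|Ax\|$ on $K_r$. Fix $z\in D_r$, and put $d_n=\|u_n-z\|^2\le4r^2$ and $e_n=g(u_n)-g(z)\ge0$. Nonexpansiveness of $P_{K_r}$ and the subgradient inequality give

$$2n^{-1/2}e_n+2n^{-3/4}\langle Au_n,u_n-z\rangle\le d_n-d_{n+1}+\Gamma^2/n. \tag{6}$$

For $\gamma>0$, summation by parts yields $\sum_{n\le N}n^\gamma(d_n-d_{n+1})\le4r^2N^\gamma$.

Multiply (6) by $n^{1/2}$ and sum, using $|\langle Au_n,u_n-z\rangle|\le2r\Gamma$. This gives $\sum_{n\le N}e_n=O(N^{3/4})$. By convexity, $g(\bar u_N)\to\min_{K_r}g$. Hence every weak cluster point $w$ lies in $D_r$.

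Next multiply (6) by $n^{3/4}$, discard the term containing $e_n$, and sum:

$$\frac1N\sum_{n=1}^N\langle Au_n,u_n-z\rangle\le(2r^2+\Gamma^2)N^{-1/4}. \tag{7}$$

By monotonicity, the left side is at least $\langle Az,\bar u_N-z\rangle$. Thus $\langle Az,z-w\rangle\ge0$ for every $z\in D_r$, and Lemma 2.2 applies. □

**Lemma 3.3.** *Assume (A1)–(A3).*

1. *If $r>\rho$, then $S_r\subseteq S$.*
2. *If $r\le\rho$, then $\bar u_n^r$ converges strongly to a point $y$ such that $\|y\|=r$ and $\langle y,w-y\rangle\ge0$ for all $w\in S$.*

*Proof.* We make two observations.

(a) *If $y\in S_r$ and $\|y\|<r$, then $y\in S$.* Indeed, $y$ is a local, hence global, minimizer of $g$. Therefore $g(y)=0$ and $D_r=C\cap K_r$. Every segment in $C$ starting at $y$ has an initial part in $D_r$, so $y$ solves (1).

(b) *Let $y\in S_r$, $w\in S$ and $t\in(0,1]$. If $y_t=(1-t)y+tw$ lies in $K_r$, then $y_t\in S_r$.* Indeed, $g(y)\le g(y_t)\le(1-t)g(y)$ forces $g(y)=0$. Thus $y_t\in D_r=C\cap K_r$. For $z\in D_r$, both $\langle Az,z-y\rangle$ and $\langle Az,z-w\rangle$ are nonnegative. Lemma 2.2 gives $y_t\in S_r$.

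Suppose that $r>\rho$ and $y\in S_r$, and take $w=P_S0$. Then $\|y_t\|<r$ for $t\in(0,1]$, so $y_t\in S$ by (b) and (a). Letting $t\to0$ proves (1).

Suppose that $r\le\rho$. The set $S_r$ is nonempty by Lemma 3.2, and by (a) it lies on the sphere of radius $r$. Being convex, it is a singleton $\{y\}$. Hence $\bar u_n^r\rightharpoonup y$, and the convergence is strong because $\|\bar u_n^r\|\le\|y\|$. If $\langle y,w-y\rangle<0$ for some $w\in S$, then $\|y_t\|<r$ for small $t>0$. By (b), this contradicts $S_r=\{y\}$. □

**Theorem 3.4.** *Assume (A1)–(A4). With probability at least $1/M$, Algorithm 3.1 satisfies*
$$\limsup_{n\to\infty}\operatorname{dist}(x_n,S)\le\frac{R}{2\sqrt M}.$$

*Proof.* Exactly one value of $J$ gives $r_-\le\rho<r_+$. Consider that value. Let $y$ be the strong limit of $\bar u_n^{r_-}$, and put $v_n=\bar u_n^{r_+}$.

Pass to a subsequence along which $\operatorname{dist}(x_n,S)$ tends to its upper limit and $v_n\rightharpoonup w$. By Lemmas 3.2 and 3.3, $w\in S$ and $\langle y,w\rangle\ge\|y\|^2=r_-^2$. Along this subsequence,
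$$\limsup\|v_n-y\|^2\le r_+^2-2\langle y,w\rangle+r_-^2\le r_+^2-r_-^2=R^2/M.$$
Moreover,
$$\Big\|\frac{y+v_n}2-w\Big\|^2=\frac14\|v_n-y\|^2+\langle y-w,v_n-w\rangle.$$
The last term tends to zero, and so does $x_n-(y+v_n)/2$. The result follows. □

We now turn to the lower bound. Fix an operator $A$ with the following properties.

- **(B1)** $A$ is bounded and linear, and $\langle Ax,x\rangle>0$ for $x\ne0$.
- **(B2)** $\inf_{\|x\|=1}\langle Ax,x\rangle=0$.

By (B1), problem (1) has at most one solution.

A *constraint sequence* is a sequence $\boldsymbol\ell=(\ell_i)_{i\ge1}$ of affine functions with $\|\ell_i\|\le2^{-i}$. Its common zero set is $C=\{h\le0\}$ for either of the choices

$$\text{(I)}\quad h(x)=\max_i|\ell_i(x)|,\qquad\qquad\text{(II)}\quad h(x)=\sum_i\ell_i(x)^2. \tag{8}$$

In case (I), $h$ is Lipschitz, and we take $\xi(x)=\operatorname{sgn}(\ell_i(x))\nabla\ell_i$ for the least maximizing index $i$. In case (II), $h(x)=\|Tx-b\|^2$ with $T:H\to\ell^2$ Hilbert–Schmidt, and $\xi=\nabla h$. Both choices satisfy (A3).

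Fix a method and one of the two cases. **In case (II), the method is assumed to be discrete.** We denote its outputs on $\boldsymbol\ell$ by $x_n^{\boldsymbol\ell}$.

The idea is to let finitely many answers reveal only that $C$ lies in a flat of finite codimension. Adding one dimension to a candidate for $C$ can then move the solution a prescribed distance in a new orthogonal direction, while the earlier candidates remain possible. The method has to divide its probability among these candidates.

**Definition 3.5.** A *position* $\pi=(\ell_1,\dots,\ell_m;W)$ consists of an initial segment of a constraint sequence and a finite set $W\subset H$ such that

$$\text{every affine function agrees on $W$ with a linear combination of }\ell_1,\dots,\ell_m. \tag{9}$$

In case (I) we require $W=\varnothing$. Put $F(\pi)=\{x:\ell_1(x)=\dots=\ell_m(x)=0\}$.

A *completion* of $\pi$ is a constraint sequence that begins with $\ell_1,\dots,\ell_m$ and whose later terms vanish on $W$. A position *extends* $\pi$ if it is obtained by appending finitely many functions that vanish on $W$ and possibly enlarging $W$. Extension is transitive, and every completion of an extension is a completion of $\pi$.

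A *state* $s=(\pi,V)$ consists of a position and a product $V=V_0\times\dots\times V_d$ of open subsets of $H$. We require that each $V_i$ meet $F(\pi)$ and that every tuple in $V$ be affinely independent. For such a state:

- $Z(s)=\sigma(V)$ is its set of candidate solutions.
- A *base point* is a point $\sigma(c)$ with $c_i\in V_i\cap F(\pi)$ for all $i$. It lies in $Z(s)\cap F(\pi)$.
- A position $\pi'$ is *admissible for $s$* if it extends $\pi$ and $(\pi',V)$ is a state.
- A state $s'=(\pi',V_0'\times\dots\times V_{d'}')$ *follows* $s$, written $s'\succeq s$, if $\pi'$ extends $\pi$, $d'\ge d$, and $V_i'\subseteq V_i$ for $i\le d$.

The relation $\succeq$ is transitive. By continuity of $\sigma$, shrinking the sets $V_i$ places $Z(s)$ inside any given neighborhood of a base point.

**Lemma 3.6.** *Let $s=(\pi,V)$ be a state.*

1. *If $z$ is a base point, there is an admissible position $\pi'$ such that $z$ is a base point of $(\pi',V)$ and $\langle Az,x-z\rangle=0$ on $F(\pi')$.*
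2. *Let $U\supseteq Z(s)$ be open, $a>0$, and $Y\subset H$ finite. There are a unit vector $u\perp Y$ and a state $s'\succeq s$ with $Z(s')\subseteq U+au$.*

*Proof.* In both parts let $z=\sigma(c)$ be a base point, with $c_i\in V_i\cap F(\pi)$.

(1) The function $\psi(x)=\langle Az,x-z\rangle$ vanishes at every $c_i$. By (9), we can subtract from it a combination of $\ell_1,\dots,\ell_m$ so that the difference vanishes on $W$. Append a small positive multiple of this difference. The new flat is $F(\pi)\cap\{\psi=0\}$, and it contains every $c_i$.

(2) Let $N$ be the orthogonal complement of the finite set consisting of $Y$ and all the vectors $\nabla\ell_j$, $Ac_i$ and $A^*c_i$. Fix a unit vector $v\in N$. Choose a unit vector $u\in N$ orthogonal to $Av$ and $A^*v$, and put
$$t=a\sqrt{\langle Au,u\rangle/\langle Av,v\rangle}.$$
By Lemma 2.3(2), we can choose $u$ with $t$ so small that $z+tv\in U$ and $c_i+2tv\in V_i$ for all $i$. Define
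$$c_i'=c_i+2tv\quad(0\le i\le d),\qquad c_{d+1}'=z'=z+au+tv.$$
All these points belong to $F(\pi)$.

The point $z+2tv$ lies in $\operatorname{aff}(c_0',\dots,c_d')$. Hence the direction space of $\operatorname{aff}(c')$ is spanned by the vectors $c_i-c_0$ and $e=au-tv$. We have $\langle Ac_i,e\rangle=0$ for all $i$, whereas $\langle Ae,e\rangle=2a^2\langle Au,u\rangle>0$. Thus $e\notin\operatorname{span}(c_0,\dots,c_d)$, and $c'$ is affinely independent.

The orthogonality conditions also give
$$\langle Az',c_i-c_0\rangle=\langle Az,c_i-c_0\rangle=0,\qquad \langle Az',e\rangle=a^2\langle Au,u\rangle-t^2\langle Av,v\rangle=0.$$
Therefore $\sigma(c')=z'\in U+au$. Keep the position $\pi$, and take for $V_i'$ sufficiently small balls around the points $c_i'$. □

The next lemma fixes finitely many answers without losing any of the sets $V_i$.

**Lemma 3.7.** *Let $s$ be a state, $n\ge1$ and $\delta>0$. There are a position $\pi'$ admissible for $s$ and an event $E$ with $\mathbb P(E)\ge1-\delta$ such that, for each $\omega\in E$, the first $n$ answers are the same for all completions of $\pi'$.*

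*Proof.* We treat the queries in order, losing probability at most $\delta/n$ each time. Suppose that an admissible position $\pi$ fixes the first $j-1$ answers on an event $E_{j-1}$, where $E_0$ is the whole probability space. Let $q$ be the random $j$th query for one fixed completion of $\pi$. On $E_{j-1}$, it is the $j$th query for every completion.

It suffices to find an admissible extension that fixes the answer at $q$ with probability at least $1-\delta/n$. Choose $c_i\in V_i\cap F(\pi)$.

*Case (I).* Take a unit vector $v$ orthogonal to all $c_i$ and to the gradients of the functions in $\pi$. The random variable $\langle v,q\rangle$ has at most countably many atoms. Hence there is $t>0$ such that $c_i+tv\in V_i$ for all $i$ and $\mathbb P(\langle v,q\rangle=t)=0$.

Append a small positive multiple $\ell$ of $\langle v,\cdot\rangle-t$. The new flat contains the points $c_i+tv$, and $\ell(q)\ne0$ almost surely. Now append zero functions until the length $m'$ of the list satisfies
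$$\mathbb P\big(|\ell(q)|>2^{-m'}(1+\|q\|)\big)\ge1-\delta/n.$$
On this event no index beyond $m'$ attains the maximum in (8) at $q$, for any completion. The answer is therefore fixed.

*Case (II).* Since the method is discrete, $q$ takes countably many values. Choose finitely many of them with total probability at least $1-\delta/n$. Answers at points of $W$ are the same for all completions, because the later squares and their gradients vanish there. It is thus enough to show that one point $q^0$ can be added to $W$, and then to repeat the procedure.

If $q^0\in\operatorname{aff}W$, add it directly; condition (9) persists. Otherwise, choose an affine function $\varphi$ with $\varphi|_W=0$ and $\varphi(q^0)=1$. Take a unit vector $v$ orthogonal to $W$, $q^0$, all $c_i$, $\nabla\varphi$ and the gradients of the functions in $\pi$. For small $t>0$, the points $c_i+t\varphi(c_i)v$ lie in $V_i\cap F(\pi)$. The function
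$$\ell=\langle v,\cdot\rangle-t\varphi$$
vanishes at these points and on $W$, while $\ell(q^0)=-t\ne0$.

Append a small positive multiple of $\ell$ and add $q^0$ to $W$. Condition (9) persists, since a multiple of $\ell$ corrects the value at $q^0$ without changing the values on the old set $W$. □

For a state $s$ and a Borel set $G$, define

$$\nu(s,G)=\liminf_{n\to\infty}\ \inf_{\pi'\text{ admissible for }s}\ \ \sup_{\boldsymbol\ell\text{ completing }\pi'}\mathbb P(x_n^{\boldsymbol\ell}\in G). \tag{10}$$

This measures the probability that the method has committed to $G$ once the state $s$ is reached.

**Lemma 3.8.** *If $s'\succeq s$, then $\nu(s',G)\ge\nu(s,G)$. If $G_1,\dots,G_M$ are pairwise disjoint Borel sets, then $\sum_{i=1}^M\nu(s,G_i)\le1$.*

*Proof.* Every position admissible for $s'$ is admissible for $s$. This gives the first claim.

For the second, fix $n$ and $\delta$, and take $\pi'$ and $E$ from Lemma 3.7. On $E$, the output $x_n^{\boldsymbol\ell}$ does not depend on the completion $\boldsymbol\ell$ of $\pi'$. Hence
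$$\sum_{i=1}^M\ \sup_{\boldsymbol\ell\text{ completing }\pi'}\mathbb P(x_n^{\boldsymbol\ell}\in G_i)\le1+M\delta.$$
Since $\delta$ is arbitrary, the $M$ infima in (10) have sum at most one for each $n$. Taking lower limits finishes the proof. □

For an open set $U$, we say that $(s,U)$ *avoids $G$ at level $p$* if $Z(s)\subseteq U$ and
$$\nu(s',G)\le p\qquad\text{for every }s'\succeq s\text{ with }Z(s')\subseteq U.$$
This property passes to every pair $(s',U')$ with $s'\succeq s$ and $Z(s')\subseteq U'\subseteq U$.

**Lemma 3.9.** *Let $z$ be a base point of a state $s$, let $M\ge1$ be an integer, and let $a,\delta>0$. There are a state $s'\succeq s$ and a point $y$ with $\|y-z\|\le a\sqrt{M-1}$ such that $(s',B(y,\delta))$ avoids $B(y,a/2)$ at level $1/M$.*

*Proof.* Suppose not. We construct orthonormal vectors $u_1,\dots,u_{M-1}$ and states $s\preceq s_0\preceq\dots\preceq s_{M-1}$ such that the points $y_i=z+a(u_1+\dots+u_i)$ satisfy

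$$Z(s_i)\subseteq B(y_i,\delta),\qquad \nu(s_i,B(y_i,a/2))>1/M. \tag{11}$$

At stage $i$ we first find a state whose candidate solutions lie in $B(y_i,\delta)$. For $i=0$, we shrink $s$ around $z$. For $i\ge1$, we apply Lemma 3.6(2) to $s_{i-1}$, with $U=B(y_{i-1},\delta)$ and $Y=\{u_1,\dots,u_{i-1}\}$; this also supplies $u_i$.

Since $\|y_i-z\|=a\sqrt i\le a\sqrt{M-1}$, the assumed failure of the lemma provides a following state $s_i$ satisfying (11).

The points $y_i$ are at mutual distances at least $a$, so the $M$ open balls $B(y_i,a/2)$ are disjoint. By (11) and the first part of Lemma 3.8,
$$\sum_{i=0}^{M-1}\nu(s_{M-1},B(y_i,a/2))>1.$$
This contradicts the second part of that lemma. □

We next pass from states to a single problem, which does not depend on the seed.

**Lemma 3.10.** *Suppose that $(s,U)$ avoids each of the Borel sets $G_1,G_2,\dots$ at level $p$. There is a constraint sequence $\boldsymbol\ell$ for which (1) has a unique solution $x^*$, this solution lies in $U$, and*
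$$\liminf_{n\to\infty}\mathbb P(x_n^{\boldsymbol\ell}\in G_i)\le p\quad\text{for all }i,\qquad \mathbb P(x_n^{\boldsymbol\ell}\to x^*)=0.$$

*Proof.* Starting from $(s_1,U_1)=(s,U)$, we construct states $s_1\preceq s_2\preceq\cdots$ and open sets $U_1\supseteq U_2\supseteq\cdots$ with $Z(s_j)\subseteq U_j$. Stage $j$ has three steps.

First, choose a base point $z_j$ of $s_j$ and $\tau_j\in(0,1/j)$ with $\overline{B(z_j,\tau_j)}\subseteq U_j$. By Lemma 3.6(1), extend the position so that $z_j$ remains a base point and

$$\langle Az_j,x-z_j\rangle=0\quad\text{on the new flat.} \tag{12}$$

Second, apply Lemma 3.9 with $z=z_j$, $M=j$, $a=\tau_j/(2\sqrt j)$ and $\delta=a/2$. We obtain a state $s'$ and a ball
$$U_{j+1}=B(y,a/2)\subseteq B(z_j,\tau_j)$$
such that $(s',U_{j+1})$ avoids $U_{j+1}$ at level $1/j$.

Third, consider in turn the $2j$ pairs
$$(G,p')=(G_i,p)\quad\text{and}\quad(G,p')=(U_{i+1},1/i),\qquad 1\le i\le j.$$
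Avoidance is inherited, so the current state satisfies $\nu(\cdot,G)\le p'$. By (10), there are $n\ge j$ and an admissible position all of whose completions satisfy

$$\mathbb P(x_n^{\boldsymbol\ell}\in G)\le p'+1/j. \tag{13}$$

Move to this position and keep $V$ unchanged. The set of candidate solutions is then unchanged as well. After all $2j$ pairs have been treated, call the resulting state $s_{j+1}$.

At least one function is appended at each stage. The lists therefore unite to a constraint sequence $\boldsymbol\ell$, which completes every position in the construction. Let $C$ be its zero set.

For $k>j$ we have $z_k\in U_{j+1}\subseteq B(z_j,\tau_j)$. Hence $z_j$ converges to a point $x^*$, and $x^*\in\overline{B(z_j,\tau_j)}\subseteq U_j$ for every $j$. Each $\ell_i$ vanishes at $z_j$ for all large $j$, so $x^*\in C$. Passing to the limit in (12) gives $\langle Ax^*,x-x^*\rangle=0$ for all $x\in C$. Thus $x^*$ solves (1), and it is the only solution by (B1).

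By (13), for every $i$,
$$\liminf_n\mathbb P(x_n^{\boldsymbol\ell}\in G_i)\le p,\qquad \liminf_n\mathbb P(x_n^{\boldsymbol\ell}\in U_{i+1})\le1/i.$$
Since $U_{i+1}$ is a neighborhood of $x^*$, inequality (4) gives $\mathbb P(x_n^{\boldsymbol\ell}\to x^*)\le1/i$ for every $i$. □

**Theorem 3.11.** *Let $A$ satisfy (B1) and (B2), and let any method be given. The method may depend on $A$.*

1. *For all $R,\varepsilon>0$, there is a problem with operator $A$, satisfying (A1)–(A4), whose unique solution $x^*$ satisfies*
$$\mathbb P\Big(\limsup_{n\to\infty}\|x_n-x^*\|\le\varepsilon\Big)\le\frac1{\lceil R^2/(4\varepsilon^2)\rceil}\qquad\text{and}\qquad\mathbb P(x_n\to x^*)=0.$$
2. *For every integer $M\ge1$, there is a problem with operator $A$, satisfying (A1)–(A3), whose unique solution $x^*$ satisfies $\mathbb P(x_n\rightharpoonup x^*)\le1/M$.*

*In both parts $C$ is a flat and $h$ can be chosen Lipschitz. If the method is discrete, one can instead choose $h(x)=\|Tx-b\|^2$ with $T$ Hilbert–Schmidt.*

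*Proof.* Let $s^0$ be the state with an empty list, $W=\varnothing$, $d=0$ and $V_0=H$. The origin is a base point of $s^0$.

(1) Put $M=\lceil R^2/(4\varepsilon^2)\rceil$. Then $2\varepsilon\sqrt{M-1}<R$, so there are $a,\delta>0$ with
$$\varepsilon+\delta<a/2,\qquad a\sqrt{M-1}+\delta<R.$$
Apply Lemma 3.9 to $s^0$ with $z=0$. Then apply Lemma 3.10 with $U=B(y,\delta)$, $p=1/M$ and all $G_i$ equal to $B(y,a/2)$.

The resulting solution satisfies $\|x^*-y\|<\delta$, so $\|x^*\|<R$. Also $\mathbb P(x_n\to x^*)=0$. If $\limsup\|x_n-x^*\|\le\varepsilon$, then $x_n\in B(y,a/2)$ for all large $n$. By (4), this has probability at most $1/M$.

(2) For integers $k'>k\ge0$, put
$$O_k=\{x:\|x\|>k\},\qquad G_{k,k'}=\{x:k<\|x\|\le k'\}.$$
Every state is followed by one whose candidate solutions lie in $O_k$. To see this, shrink the state so that they lie in $B(z,1)$ for a base point $z$, and apply Lemma 3.6(2) with $a=\|z\|+k+1$.

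We claim that some pair $(s,O_k)$ avoids all the sets $G_{k,k'}$, $k'>k$, at level $1/M$. Otherwise, starting from $s^0$ and using the preceding observation repeatedly, we obtain integers $0=k_0<\dots<k_M$ and states $s_1\preceq\dots\preceq s_M$ with $\nu(s_i,G_{k_{i-1},k_i})>1/M$. These shells are disjoint, which contradicts Lemma 3.8.

Apply Lemma 3.10 to such a pair. Then $\|x^*\|>k$. If $x_n\rightharpoonup x^*$, the sequence is bounded and $\liminf\|x_n\|>k$. Hence, for some $k'$, it lies in $G_{k,k'}$ for all large $n$. These events increase with $k'$, and each has probability at most $1/M$ by (4). The same bound holds for their union. □

Call a run *$\varepsilon$-accurate* if $\limsup_n\operatorname{dist}(x_n,S)\le\varepsilon$.

**Corollary 3.12.** *Let $R,\varepsilon>0$ and $M=\lceil R^2/(4\varepsilon^2)\rceil$. On the class of problems satisfying (A1)–(A4), the following hold.*

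1. *The largest probability of an $\varepsilon$-accurate run that a method can guarantee is $1/M$.*
2. *The least number of deterministic methods such that, on each problem, at least one is $\varepsilon$-accurate is $M$.*
3. *A deterministic method can be $\varepsilon$-accurate on every problem if and only if $\varepsilon\ge R/2$.*

*These statements remain true if $A$ is fixed and satisfies (B1) and (B2). They also remain true if, in addition, $h$ is required to be quadratic, provided that part (1) is restricted to discrete methods.*

*Proof.* Algorithm 3.1 is discrete and $R/(2\sqrt M)\le\varepsilon$. Thus (1) follows from Theorems 3.4 and 3.11.

The $M$ values of $J$ give $M$ deterministic methods as required in (2). Conversely, a uniform random choice among $m$ such methods is a discrete method with success probability at least $1/m$. Hence $m\ge M$. Part (3) is the case of a single method. □

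## 4 Examples and limiting cases

The results concern the tail of an infinite run, so we illustrate them analytically.

**Problem 1.** Let $H=L^2([0,1])$ and $(Ax)(t)=tx(t)$. This operator is $1$-Lipschitz and satisfies (B1) and (B2). For $h(x)=\|Tx-b\|^2$, VIP (1) is the quadratic program

$$\text{minimize }\int_0^1t\,x(t)^2\,dt\quad\text{subject to}\quad Tx=b. \tag{14}$$

Table 1 gives the values of Corollary 3.12 for those programs (14) that have a solution of norm less than $R$.

**Table 1:** Optimal guaranteed probability of an $\varepsilon$-accurate run for discrete methods on (14)

| $\varepsilon/R$ | $1/2$ | $0.49$ | $1/4$ | $1/10$ | $1/100$ |
|---|---|---|---|---|---|
| Probability | $1$ | $1/2$ | $1/4$ | $1/25$ | $1/2500$ |

Now fix the initial data of Algorithm 1.1 and any Borel rule that computes admissible $\alpha_n,\beta_n$ from the preceding iterates. The rule in [10, Section 4] is one example. If the algorithm terminates, let it repeat $y_n$ forever; this point then solves (1), because $y_n=w_n\in C$ and $C\subseteq C_n$. If $C_n$ is empty, which requires $C=\varnothing$, let it output $0$.

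This is a deterministic method. By Theorem 3.11(2) with $M=2$, there is a uniquely solvable program (14) on which it does not converge to the solution even weakly. All hypotheses of [10, Theorem 3.13] hold, so that theorem is false as stated.

The gap is in transferring estimate (11) of [10] to the half-space algorithm. That estimate uses $\langle Ap,y_n-p\rangle\ge0$ for $p\in S$. This follows from $y_n\in C$, but not from $y_n\in C_n$. The result with exact projections, [10, Theorem 3.7], is unaffected and gives strong convergence on every solvable program (14).

**Problem 2.** Assume (A1)–(A4), and consider the single sequence (5) with $r=R$. If $S=\{x^*\}$, then Lemmas 3.2 and 3.3 give $\bar u_n^R\rightharpoonup x^*$. Thus one deterministic method converges weakly on all the problems in Theorem 3.11(1).

If $A$ is also $\eta$-strongly monotone, then (7) with $z=x^*$ and convexity of the squared norm give
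$$\eta\|\bar u_N^R-x^*\|^2\le(2R^2+\Gamma^2)N^{-1/4}-\langle Ax^*,\bar u_N^R-x^*\rangle\to0.$$
Hence (B2) cannot be dropped from Theorem 3.11. Infinite dimension is also necessary. Lemmas 3.2 and 3.3 hold unchanged in $\mathbb R^d$, where they give $\operatorname{dist}(\bar u_n^R,S)\to0$.

**Problem 3.** Assume (A1)–(A3), and suppose that $\rho$ is known exactly. By Lemma 3.3(2), $\bar u_n^\rho$ converges strongly to a point $y$ with $\|y\|=\rho$ and $\langle y,P_S0\rangle\ge\rho^2$. Therefore $y=P_S0$. Knowledge of this one number restores strong convergence. Algorithm 3.1 guesses $\rho^2$ to within $R^2/M$, and Theorem 3.11 shows that no use of the oracle guarantees a higher success probability than this guess.

## 5 Conclusion

We determined the optimal relation between asymptotic accuracy and success probability for monotone Lipschitz VIPs over convex level sets, under (A1)–(A4), in an infinite-dimensional separable Hilbert space. The optimal probability is $1/\lceil R^2/(4\varepsilon^2)\rceil$, and the midpoint of two ball-constrained runs attains it. Even for uniquely solvable problems with a linear operator, strong convergence cannot be guaranteed from subgradient information on the constraint. A strong convergence theorem for a half-space method therefore needs hypotheses beyond (A1)–(A4). Our hard problems have no Slater point, and the lower bound makes no claim about classes of problems that satisfy a constraint qualification.
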